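\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimally Sparse Erasure-Robust Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frames are used because they tolerate the loss of coefficients, but the sparsest unit norm tight frames tolerate very few such losses. We study how many non-zero entries robustness requires. Consider $N$ unit vectors in $\RR^n$, with redundancy $\rho=N/n$. We prove that if the lower frame bound stays above $\beta(\rho-1)$ after any $k\ge1$ erasures, where $0\le\beta<1$, then the vectors have at least $n(k-\beta)/(1-\beta)$ non-zero entries. We then construct unit norm tight frames which attain this bound up to a factor $1+o(1)$, provided that $\rho$ and $\beta$ are bounded away from $1$, $k/\rho\to\infty$, and $k=o(\sqrt N)$. In this range the optimal sparsity does not depend on the redundancy to first order. The construction combines a signed hypercube, sparse unbiased bases, and Spectral Tetris. Finally, if the remaining vectors are only required to span, we determine the optimal sparsity of unit norm tight frames exactly for all $N\ge5n$ and $0\le k\le N-n$. It equals $\max\{n(k+1),\,N+2(n-\gcd(n,N))\}$, except that one more entry is needed when $k=N/n$ and $n$ is odd.
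\end{abstract}

\section{Introduction}

A signal $x\in\RR^n$ which is encoded by its inner products with a frame $(\varphi_i)_{i=1}^N$ can be recovered even if some of these numbers are lost. This is one of the main reasons for working with redundant systems, and much of finite frame theory has grown around it \cite{GKK01}. Unit norm tight frames are optimal for one erasure \cite{CK03}, and equiangular tight frames are optimal for two \cite{HP04}. Full spark frames still span after any $N-n$ erasures \cite{PK05,ACM12}, and numerically erasure-robust frames remain well conditioned \cite{FM12}.

A second concern is the cost of computing the inner products. Casazza, Heinecke, Krahmer, and Kutyniok \cite{CHKK11} measured it by the total number of non-zero entries of the frame vectors. They showed that for $N\ge2n$ the sparsest unit norm tight frames have $N+2(n-\gcd(n,N))$ non-zero entries, and that the Spectral Tetris algorithm of \cite{CFMWZ11} produces such frames. However, in these frames some coordinate of $x$ enters fewer than $\frac Nn+2$ coefficients, and erasing those coefficients destroys it. The same authors asked for the optimal sparsity in classes of frames with further desirable properties \cite[Section 5]{CHKK11}. We take up this question for robustness to erasures.

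The following is known about it. If any $k$ erasures leave a spanning set, then every coordinate must enter at least $k+1$ coefficients, so $n(k+1)$ non-zero entries are needed. That robust frames cannot be very sparse was pointed out by Fickus and Mixon \cite[Section 4]{FM12}. For maximum distance separable codes over large finite fields, where there are no conditions on norms or angles, the sparsest generator matrices were studied in \cite{DSDY13}. Bandeira and Kunisky \cite{BK19} proved sparsity bounds for equiangular tight frames. On the constructive side, the Steiner equiangular tight frames of \cite{FMT12} and the unbiased bases of Wocjan and Beth \cite{WB05} are both sparse and robust. The former have special sizes and redundancy greater than two, and unions of the latter have integer redundancy. The version of Spectral Tetris in \cite{CFHWZ12} covers redundancy less than two, but is not designed for erasures. To our knowledge, there has been neither a sharp lower bound which accounts for stability, nor an optimal construction for general $n$ and $N$.

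\subsection{Main Contribution}

Let $\rho=N/n$, and let $A_k$ be the smallest lower frame bound which remains after $k$ erasures. We prove three results.

Firstly, a unit norm frame with $nw$ non-zero entries which survives any $k\ge1$ erasures satisfies
\begin{equation}\label{eq:intro}
A_k\le(\rho-1)\,\frac{w-k}{w-1}.
\end{equation}
The frame need not be tight (Theorem \ref{theo:lower}).

Secondly, and this is our main result, \eqref{eq:intro} is asymptotically attained by tight frames at every redundancy greater than one. The least number of non-zero entries with which $A_k>\beta(\rho-1)$ can be achieved is
\begin{equation}\label{eq:law}
(1+o(1))\,\frac{nk}{1-\beta},
\end{equation}
provided that $\rho$ and $\beta\in[0,1)$ are bounded away from $1$, $k/\rho\to\infty$, and $k=o(\sqrt N)$ (Theorem \ref{theo:main}). There are no divisibility conditions on $n$ and $N$.

Thirdly, if only $A_k>0$ is required, we determine the optimal sparsity of unit norm tight frames exactly, for $N\ge5n$ and every possible $k$ (Theorem \ref{theo:exact}). At $k=0$ our formula is that of \cite{CHKK11}, and at $k=N-n$ it describes the sparsest full spark unit norm tight frames.

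Several of our tools come from earlier work. The main construction uses the signed hypercube from Huang's proof of the sensitivity conjecture \cite{H19}, a variant of the bases in \cite{WB05}, and Spectral Tetris. The new ingredient is Proposition \ref{prop:key}, which shows that a pseudorandom set of rows of the resulting orthogonal matrix captures an almost optimal share of the energy of every sparse vector. For the exact result we use Hall's theorem as in \cite{DSDY13}, and the implicit function theorem in the manner of \cite{DS06,CS20}.

\subsection{Impact on Applications}

{\em Transmission over Lossy Channels.} If $k<n$ vectors of a unit norm tight frame are erased, the worst condition number of the remaining synthesis matrix is $\sqrt{\rho/A_k}$. Within its range of validity, \eqref{eq:law} therefore gives the number of matrix entries which a tight encoder has to store and multiply in order to meet a prescribed bound on noise amplification.

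{\em Limited Bandwidth.} When few additional coefficients can be sent, $\rho$ has to be close to $1$. This limits the stability, since $A_k\le\rho-1$. By \eqref{eq:law}, retaining a given fraction $\beta$ of this limit takes asymptotically no more entries at redundancy $1.01$ than at redundancy $10$. Our constants are large, so these statements describe what is possible in high dimensions rather than designs for small ones.

\subsection{Outline}

Section \ref{sec:construction} collects the building blocks, and Section \ref{sec:measures} defines the classes of frames in which we optimize. Section \ref{sec:optimality} contains the lower bound and the main result. The exact formula is proved in Section \ref{sec:exact}, and open problems are listed in Section \ref{sec:conclusions}.

\section{Frame Construction}\label{sec:construction}

\subsection{Frames}

We identify a sequence $(\varphi_i)_{i=1}^N$ in $\RR^n$ with its {\em synthesis matrix} $\Phi=[\varphi_1|\dots|\varphi_N]$, and we write $(e_a)_{a=1}^n$ for the standard basis. The {\em frame operator} is $S=\Phi\Phi^T$, its smallest eigenvalue is the {\em lower frame bound}, and $\Phi$ is a {\em frame} if this bound is positive. The frame is {\em unit norm} if all $\norm{\varphi_i}=1$, and {\em tight} if $S$ is a multiple of the identity. For a unit norm tight frame we have $S=\rho I$, where $\rho=N/n$ is the {\em redundancy}. A vector is {\em $k$-sparse} if it has at most $k$ non-zero entries.

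\subsection{Spectral Tetris}\label{subsec:tetris}

Spectral Tetris uses two kinds of columns. A {\em singleton} of row $a$ is a column $\pm e_a$. For $0<x<2$, the {\em block} $B(x)$ on rows $a$ and $a+1$ is the pair of columns
\[
\sqrt{x/2}\;e_a\pm\sqrt{1-x/2}\;e_{a+1}.
\]
These two unit vectors are linearly independent and have inner product $x-1$. They contribute $x\,e_ae_a^T+(2-x)\,e_{a+1}e_{a+1}^T$ to the frame operator.

By \cite{CFMWZ11}, for $M\ge2j$ there is a unit norm tight frame of $M$ vectors in $\RR^j$ which consists of singletons and blocks. After rescaling we obtain a $j\times M$ matrix $P_j$ with orthonormal rows, whose columns have squared norm $j/M$ and at most two non-zero entries. We let $P_0$ be the empty matrix.

\subsection{Sparse Unbiased Bases}\label{subsec:bases}

The following is a variant of the construction in \cite{WB05}. Let $H=(H_{ih})_{0\le i,h<b}$ be a Hadamard matrix, that is, $H_{ih}=\pm1$ and $HH^T=bI$. Let $K$ and $p\ge Kb$ be positive integers, and set $\Omega=\{0,\dots,b-1\}\times\ZZ/p\ZZ$. For $0\le\ell<K$, let $O_\ell$ be the $\Omega\times\Omega$ matrix whose column $(h,s)$ has the entry $H_{ih}/\sqrt b$ in row $(i,s+\ell i)$ for $0\le i<b$, and zeros elsewhere.

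For fixed $\ell$, the lines $\{(i,s+\ell i):0\le i<b\}$ partition $\Omega$. Hence $O_\ell$ is orthogonal and has $b$ non-zero entries in each row.

\begin{lemma}\label{lem:unbiased}
If $\ell\ne\ell'$, and $\xi,\xi'\in\RR^\Omega$ have $tb$ and $t'b$ non-zero entries respectively, then
\[
|\ip{O_\ell\xi}{O_{\ell'}\xi'}|\le\sqrt{tt'}\,\norm\xi\norm{\xi'}.
\]
\end{lemma}

\begin{proof}
Lines of slopes $\ell$ and $\ell'$ have at most one common point, because $0<|(\ell-\ell')(i-i')|<p$ for $i\ne i'$. So the entries of $O_\ell^TO_{\ell'}$ have modulus at most $1/b$, and the left-hand side is at most $\norm\xi_1\norm{\xi'}_1/b$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

Kronecker products give Hadamard matrices of all orders $2^i12^j$. Since $\log_212$ is irrational, the ratio of consecutive numbers of this form tends to $1$.

\subsection{The Signed Hypercube}\label{subsec:cube}

Let $L$ be a power of two, and let $G$ be a vector space over $\FF_2$ with $L$ elements, ordered arbitrarily. Let $V=\FF_2^G$, with standard basis $(v_g)_{g\in G}$. We regard $V$ as the $L$-dimensional hypercube, in which the neighbors of $x$ are the vertices $x+v_g$. Two distinct vertices have two common neighbors if they are at distance two, and none otherwise. Following \cite{H19}, define the $V\times V$ matrix $W$ by
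\[
W(x+v_g,x)=L^{-1/2}(-1)^{\sum_{h<g}x_h},
\]
with all other entries equal to zero. It is symmetric. If $x,x'$ are at distance two with common neighbors $z,z'$, then
\begin{equation}\label{eq:cancel}
W(z',x)W(z',x')=-W(z,x)W(z,x'),
\end{equation}
and hence $W$ is orthogonal. We will also use the linear map $\pi:V\to G$ with $\pi(v_g)=g$. On the neighbors of any vertex, $\pi$ takes each value exactly once.

\section{Sparsity and Robustness}\label{sec:measures}

\subsection{Sparseness and Robustness Measures}

As in \cite{CHKK11}, we measure sparsity by the number $\norm\Phi_0$ of non-zero entries of the synthesis matrix. All other properties we consider are invariant under orthogonal maps, so our results hold equally for sparsity with respect to any other orthonormal basis.

\begin{definition}
For an integer $k\ge0$, let $A_k(\Phi)$ be the minimum, over all sets $E$ of at most $k$ indices, of the smallest eigenvalue of $\sum_{i\notin E}\varphi_i\varphi_i^T$. We call $\Phi$ {\em robust to $k$ erasures} if $A_k(\Phi)>0$.
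\end{definition}

If $\Phi$ is robust to $k$ erasures, each of its rows has at least $k+1$ non-zero entries. If $\Phi$ is a unit norm tight frame, then
\begin{equation}\label{eq:Ak}
A_k(\Phi)=\rho-\max\{\norm{\Phi\xi}^2:\ \xi\in\RR^N\text{ is $k$-sparse and }\norm\xi\le1\}.
\end{equation}

\subsection{Notion of Optimality}

Theorem \ref{theo:lower} will show that $A_k(\Phi)\le\rho-1$ for every unit norm frame and every $k\ge1$. We therefore measure stability relative to $\rho-1$.

\begin{definition}
For $N>n$, $k\ge1$, and $0\le\beta<1$, let $\cF(n,N,k,\beta)$ be the class of unit norm frames $\Phi$ of $N$ vectors in $\RR^n$ with $A_k(\Phi)>\beta(\rho-1)$. A frame is {\em optimally sparse} in a class if it minimizes $\norm\Phi_0$ there.
\end{definition}

Integer redundancy is an easy case, and it indicates what to expect.

\begin{example}\label{exa:integer}
Let $\rho\ge2$ be an integer, take $K=\rho$ in Subsection \ref{subsec:bases}, and let $\Phi=[O_0|\dots|O_{\rho-1}]$. This is a unit norm tight frame with $w=\rho b$ non-zero entries per row. Let $\xi=(\xi_\ell)_\ell$ be a $k$-sparse unit vector, where $\xi_\ell$ has $t_\ell b$ non-zero entries, and put $c_\ell=\sqrt{t_\ell}\norm{\xi_\ell}$. By Lemma \ref{lem:unbiased},
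\[
\norm{\Phi\xi}^2\le1+\sum_{\ell\ne\ell'}c_\ell c_{\ell'}\le1+\Big(1-\frac1\rho\Big)\Big(\sum_\ell c_\ell\Big)^2\le1+\Big(1-\frac1\rho\Big)\frac kb .
\]
Thus $A_k(\Phi)\ge(\rho-1)(1-k/w)$.
\end{example}

\section{An Optimality Result for Robust Frames}\label{sec:optimality}

We first show that no unit norm frame does substantially better than Example \ref{exa:integer}. We then show that almost the same performance is possible when $\rho$ is not an integer, including the range $1<\rho<2$.

\subsection{Maximally Achievable Sparsity}

\begin{theorem}\label{theo:lower}
Let $k\ge1$, let $\Phi$ be a unit norm frame of $N$ vectors in $\RR^n$ which is robust to $k$ erasures, and let $w=\norm\Phi_0/n$. Then
\[
A_k(\Phi)\le(\rho-1)\,\frac{w-k}{w-1}.
\]
In particular, every $\Phi\in\cF(n,N,k,\beta)$ satisfies $\norm\Phi_0\ge n(k-\beta)/(1-\beta)$.
\end{theorem}

\begin{proof}
Fix $0<\alpha<A_k(\Phi)$. For every submatrix $\Phi_E$ of $k$ columns, $S-\alpha I-\Phi_E\Phi_E^T$ is positive definite. Hence $S-\alpha I$ is positive definite and $\norm{(S-\alpha I)^{-1/2}\Phi_E}\le1$. So the matrix $R=\Phi^T(S-\alpha I)^{-1}\Phi$ satisfies
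\begin{equation}\label{eq:R}
\ip{R\xi}{\xi}\le\norm\xi^2\quad\text{for all $k$-sparse }\xi.
\end{equation}

Let $r_a=\Phi^Te_a$ be the $a$-th row, let $w_a\ge k+1$ be its number of non-zero entries, and let $\lambda_a=\norm{r_a}^2=S_{aa}>\alpha$. We apply \eqref{eq:R} to the restriction of $r_a$ to a uniformly random $k$-element subset of its support. An index is selected with probability $k/w_a$. Two distinct indices are both selected with probability $\tau_ak/w_a$, where $\tau_a=(k-1)/(w_a-1)<1$. Taking expectations and dividing by $k/w_a$ gives
\begin{equation}\label{eq:average}
\tau_a\ip{Rr_a}{r_a}+(1-\tau_a)\sum_{i=1}^N\Phi_{ai}^2R_{ii}\le\lambda_a .
\end{equation}
The functions $t^2/(t-\alpha)$ and $t/(t-\alpha)$ are convex for $t>\alpha$. The spectral theorem and Jensen's inequality therefore yield
\[
\ip{Rr_a}{r_a}=\big(S^2(S-\alpha I)^{-1}\big)_{aa}\ge\lambda_a+\frac{\alpha\lambda_a}{\lambda_a-\alpha},
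\qquad
\tr R=\tr\big(S(S-\alpha I)^{-1}\big)\ge\sum_{a=1}^n\frac{\lambda_a}{\lambda_a-\alpha}.
\]
Inserting the first estimate into \eqref{eq:average}, we obtain
\[
\sum_{i=1}^N\Phi_{ai}^2R_{ii}+\frac{k-1}{w_a-k}\cdot\frac{\alpha\lambda_a}{\lambda_a-\alpha}\le\lambda_a .
\]
Now sum over $a$. Since the columns have norm one, the first terms add up to $\tr R$, and $\sum_a\lambda_a=N$. Hence
\begin{equation}\label{eq:sum}
\frac1n\sum_{a=1}^n\Big(1+\frac{\alpha}{\lambda_a-\alpha}\Big)\Big(1+\frac{\alpha(k-1)}{w_a-k}\Big)\le\rho .
\end{equation}
For $c\ge0$, the function $\log(1+c/t)$ is convex for $t>0$. So the summand in \eqref{eq:sum} is a log-convex, and hence convex, function of the pair $(\lambda_a,w_a)$. These pairs have mean $(\rho,w)$, and Jensen's inequality gives
\[
\frac{\rho}{\rho-\alpha}\Big(1+\frac{\alpha(k-1)}{w-k}\Big)\le\rho .
\]
This rearranges to $\alpha(w-1)\le(\rho-1)(w-k)$. Letting $\alpha\to A_k(\Phi)$ proves the first claim. For $\Phi\in\cF(n,N,k,\beta)$ it follows that $\beta(w-1)\le w-k$, which is the second claim.
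\end{proof}

\subsection{A Structural Property of the Lifted Hypercube}\label{subsec:structure}

Let $q\ge2$ be a power of two, let $L=q^3$, and take $G,V,W,\pi$ from Subsection \ref{subsec:cube}. Let $b$ be the order of a Hadamard matrix and let $p\ge2^Lb$. Subsection \ref{subsec:bases} with $K=2^L$ provides $2^L$ matrices, which we index as $(O_x)_{x\in V}$. We define the block matrix
\[
U=\big(W(z,x)\,O_x\big)_{z,x\in V}.
\]
It is the product of $W\otimes I$ and a block diagonal orthogonal matrix, so it is orthogonal. Its size is $N_1=2^Lbp$, and each row has exactly $w=Lb$ non-zero entries, all equal to $\pm w^{-1/2}$.

Our frames will arise by discarding rows of $U$. By \eqref{eq:Ak}, they will be robust if the discarded rows capture a large part of the energy of every sparse vector. For $Y\subseteq G$, let $U_Y$ consist of the block rows $z$ of $U$ with $\pi(z)\in Y$.

\begin{definition}
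A set $Y\subseteq G$ is {\em balanced} if $|\sum_{g\in Y}\chi(g)|\le L/q$ for every non-trivial character $\chi$ of $G$. Its {\em density} is $|Y|/L$.
\end{definition}

\begin{lemma}\label{lem:balanced}
For $2/q\le\delta\le1$ there is a balanced set with density in $[\delta-3/q,\delta-1/q]$.
\end{lemma}

\begin{proof}
Put each $g\in G$ into $Y$ independently with probability $\delta-2/q$. For each character $\chi$, Hoeffding's inequality shows that $\sum_{g\in Y}\chi(g)$ differs from its mean by more than $L/q$ with probability at most $2e^{-2q}$. The mean is $(\delta-2/q)L$ for the trivial character and zero for the others. Since $2q^3e^{-2q}<1$, some outcome satisfies all $L$ estimates.
\end{proof}

\begin{proposition}\label{prop:key}
Let $Y$ be balanced with density $\gamma$, and let $k\le w$. Then every $k$-sparse $\xi\in\RR^{N_1}$ satisfies
\[
\norm{U_Y\xi}^2\ge\Big(\gamma\Big(1-\frac kw\Big)-\frac8{\sqrt q}\Big)\norm\xi^2 .
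\]
\end{proposition}

The idea is as follows. A $k$-sparse vector can send the fraction $k/w$ of its energy to a single row of $U$, and this row may lie outside $U_Y$. The proposition says that this is essentially the only way of avoiding $U_Y$. The rest of the energy is sampled at the rate $\gamma$.

\begin{proof}
Let $\norm\xi=1$ and $\tau=k/w$. Write $\xi=(\xi_x)_{x\in V}$, let $\xi_x$ have $t_xb$ non-zero entries, and put $y_x=O_x\xi_x$ and $\nu_x=\norm{y_x}$. We call $t_x$ the {\em mass} of $x$. Then $\sum_x\nu_x^2=1$ and $\sum_xt_x\le\tau L\le L$. By Lemma \ref{lem:unbiased},
\begin{equation}\label{eq:pair}
|\ip{y_x}{y_{x'}}|\le\sqrt{t_xt_{x'}}\,\nu_x\nu_{x'}\qquad(x\ne x').
\end{equation}
Consequently, for all real numbers $c_x$,
\begin{equation}\label{eq:bessel}
\Big\|\sum_xc_xy_x\Big\|^2\le\sum_xc_x^2\nu_x^2+\Big(\sum_x\sqrt{t_x}\,|c_x|\nu_x\Big)^2\le(1+\tau L)\sum_xc_x^2\nu_x^2 .
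\end{equation}

Let $f=\mathbf 1_Y-\gamma$, a function on $G$ with sum zero. Since $U$ is orthogonal,
\begin{equation}\label{eq:form}
\norm{U_Y\xi}^2=\gamma+\sum_{x,x'}Q(x,x')\ip{y_x}{y_{x'}},\qquad Q(x,x')=\sum_zf(\pi(z))W(z,x)W(z,x').
\end{equation}
We have $Q(x,x)=\frac1L\sum_gf(g)=0$. So $Q(x,x')$ vanishes unless $x$ and $x'$ are at distance two. In that case, if $z,z'$ are their common neighbors, \eqref{eq:cancel} gives
\begin{equation}\label{eq:Q}
Q(x,x')=\big(f(\pi(z))-f(\pi(z'))\big)W(z,x)W(z,x'),\qquad |Q(x,x')|\le1/L .
\end{equation}

Let $X_1$ be the set of vertices of mass greater than $q$, so that $|X_1|\le q^2$. Call $z\in V$ {\em heavy} if its neighbors outside $X_1$ have total mass greater than $2q^2$. There are fewer than $q$ heavy vertices. Indeed, two vertices have at most two common neighbors, so the neighbors outside $X_1$ of $q$ heavy vertices would together have mass greater than $2q^3-\binom q2\cdot2q>L$. Let $X$ consist of $X_1$ and of all vertices with at least two heavy neighbors. Then $|X|\le q^2+2\binom q2\le2q^2$. We split the sum in \eqref{eq:form} into three parts.

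\smallskip
{\em Part 1: pairs with at least one vertex in $X$.} Their contribution has the form $\sum_{x\in X}\ip{y_x}{\sum_{x'}c_{xx'}y_{x'}}$ with $|c_{xx'}|\le2/L$. By \eqref{eq:bessel}, its modulus is at most
\[
\frac2L\sqrt{2L}\sum_{x\in X}\nu_x\le\sqrt{\frac{8|X|}{L}}\le\frac4{\sqrt q}.
\]

{\em Part 2: pairs outside $X$ with a heavy common neighbor.} For a heavy vertex $z$, let $C_z$ be the set of its neighbors outside $X$. These sets are disjoint, and each pair under consideration lies in exactly one of them. Fix $z$. For $g\in G$, put $u_g=\sqrt L\,W(z,z+v_g)\,y_{z+v_g}$ if $z+v_g\in C_z$, and $u_g=0$ otherwise. For $g\ne h$, the second common neighbor of $z+v_g$ and $z+v_h$ is $z+v_g+v_h$. By \eqref{eq:Q}, the pairs in $C_z$ therefore contribute
\[
\frac{f(\pi(z))}{L}\Big\|\sum_gu_g\Big\|^2-\frac1L\sum_{g,h}f(\pi(z)+g+h)\ip{u_g}{u_h},
\]
where the terms with $g=h$ cancel. For the first summand we use $f\ge-\gamma$ and \eqref{eq:bessel}. For the second, note that the characters $\chi$ of $G$ are eigenvectors of the matrix $(f(\pi(z)+g+h))_{g,h}$, with eigenvalues $\pm\sum_gf(g)\chi(g)$. As $Y$ is balanced, this matrix has norm at most $L/q$. So the contribution of $C_z$ is at least $-(\gamma\tau+\frac1L+\frac1q)\sum_{x\in C_z}\nu_x^2$. Altogether, Part 2 contributes at least $-\gamma\tau-\frac1L-\frac1q$.

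\smallskip
{\em Part 3: the remaining pairs at distance two.} These pairs are the edges of a graph on $V\setminus X$. Let $\Gamma$ be its adjacency matrix, and let $D$ be the diagonal matrix of the masses, all of which are at most $q$ here. By \eqref{eq:pair} and \eqref{eq:Q}, the modulus of the contribution is at most $\norm{D^{1/2}\Gamma D^{1/2}}/L$. This norm is the spectral radius of $\Gamma D$. Its square is thus bounded by the largest row sum of $(\Gamma D)^2$, which is
\[
\max_x\sum_{x''}\kappa(x,x'')\,t_{x''},\qquad\text{where }\kappa(x,x'')=\sum_{x'}\Gamma(x,x')\,t_{x'}\,\Gamma(x',x'').
\]
Clearly $\kappa(x,x)\le L$. If $x''$ is at distance four from $x$, only six vertices $x'$ are at distance two from both, so $\kappa(x,x'')\le6q\le4q^2$. Next, let $x''=x+v_g+v_h$ with $g\ne h$. Every $x'$ at distance two from both $x$ and $x''$ is a neighbor of $z=x+v_g$ or of $z=x+v_h$. This $z$ is a common neighbor of $x$ and $x'$, so it is not heavy if $\Gamma(x,x')=1$. Hence again $\kappa(x,x'')\le4q^2$. In all other cases $\kappa(x,x'')=0$. The row sums are therefore at most $qL+4q^2L\le5q^2L$, and Part 3 has modulus at most $\sqrt{5q^2L}/L=\sqrt{5/q}$.

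\smallskip
The claim follows from \eqref{eq:form}, since $\frac{4+\sqrt5}{\sqrt q}+\frac1L+\frac1q\le\frac8{\sqrt q}$ for $q\ge2$.
\end{proof}

\subsection{Main Result}

Discarding the rows in $U_Y$ gives frames of special sizes only. To reach arbitrary $n$ and $N$, we use the following feature of $U$. Its rows are indexed by the triples $(z,i,s)$ with $z\in V$ and $(i,s)\in\Omega$. For $g\in G$ and $0\le i<b$, the {\em slice} $(g,i)$ is the submatrix of the rows $(z,i,s)$ with $\pi(z)=g$. There are $w$ slices, and each has $M=N_1/w=2^Lp/L$ rows, which is an even number.

Every vertex has exactly one neighbor $z$ with $\pi(z)=g$, and every line in $\Omega$ has exactly one point with first coordinate $i$. Hence every column of a slice has exactly one non-zero entry. If we multiply a slice from the left by the $j\times M$ Spectral Tetris matrix $P_j$, then every column of the product is $\pm w^{-1/2}$ times a column of $P_j$. It thus has squared norm $j/N_1$ and at most two non-zero entries. This leads to the algorithm in Figure \ref{fig:HST}.

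\begin{figure}[ht]
\centering
\framebox{\begin{minipage}{5.3in}
\smallskip
{\sc \underline{HST: Hypercube Spectral Tetris}}

\medskip
{\bf Parameters:}
\begin{itemize}
\item A power of two $q\ge2$ and a Hadamard order $b$. Set $L=q^3$ and $w=Lb$.
\item Integers $n\ge2^Lb$ and $N\ge4^Lb^2$ with $\delta:=1-n/N\ge2/q$.
\end{itemize}

{\bf Algorithm:}
\begin{itemize}
\item[1)] Write $N=2^Lbp+r$ with $0\le r<2^Lb$, and form $U$ with this $p$.
\item[2)] Choose a balanced set $Y$ of density $\gamma\in[\delta-3/q,\delta-1/q]$.
\item[3)] Write $n-r=cM+j_1+j_2$ with integers $c\ge0$ and $0\le j_1,j_2\le M/2$.
\item[4)] Choose distinct slices $U_1,\dots,U_{c+3}$ which are not part of $U_Y$.
\end{itemize}

{\bf Output:}
\[
\Phi=\sqrt\rho\,F,\qquad
F=\begin{bmatrix}
U_1&0\\ \vdots&\vdots\\ U_c&0\\ P_{j_1}U_{c+1}&0\\ P_{j_2}U_{c+2}&0\\ \sqrt\delta\,P_rU_{c+3}&\sqrt{1-\delta}\,I_r
\end{bmatrix}.
\]
\end{minipage}}
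\caption{Construction of a sparse and robust unit norm tight frame of $N$ vectors in $\RR^n$.}
\label{fig:HST}
\end{figure}

\begin{proposition}\label{prop:HST}
For parameters as in Figure \ref{fig:HST}, HST produces a unit norm tight frame $\Phi$ of $N$ vectors in $\RR^n$ with $\norm\Phi_0\le nw+6N$ and
\[
A_k(\Phi)\ge(\rho-1)\Big(1-\frac kw\Big)-\frac{13\rho}{\sqrt q}\qquad\text{for all }1\le k\le w.
\]
\end{proposition}

\begin{proof}
We first check that the steps can be carried out. We have $p\ge2^Lb$ and $n>r$, and $Y$ exists by Lemma \ref{lem:balanced}. Moreover
\begin{equation}\label{eq:r}
\frac rM\le\frac{Lb}{p}\le\frac L{2^L}\le\frac1q\le\frac12,
\end{equation}
so $P_r$ exists. From $n-r\le(1-\delta)(N-r)=(1-\delta)N_1$ we get $c\le(1-\delta)w$. The number of slices outside $U_Y$ is $(1-\gamma)w\ge(1-\delta)w+w/q\ge c+3$.

The matrix $F$ has $n$ rows and $N$ columns. Its rows are orthonormal, because those of $U$ and of each $P_j$ are. The last $r$ columns have squared norm $1-\delta=n/N$, and the first $N_1$ columns all have the same norm. As the squared column norms add up to $n$, they all equal $n/N$. So $\Phi$ is a unit norm tight frame, and $\norm\Phi_0\le cMw+6N_1+r\le nw+6N$.

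Now let $\xi=(\xi',\xi'')\in\RR^{N_1}\times\RR^r$ be a $k$-sparse unit vector, and put $\eta=q^{-1/2}$. The first $n-r$ rows of $F$, together with the rows of $U_Y$, form an orthonormal system in $\RR^{N_1}$. So they contribute at most $\norm{\xi'}^2-\norm{U_Y\xi'}^2$ to $\norm{F\xi}^2$. The columns of $P_rU_{c+3}$ have squared norm $r/N_1$, and $kr/N_1\le r/M\le\eta^2$ by \eqref{eq:r}. Hence $\norm{P_rU_{c+3}\xi'}\le\eta\norm{\xi'}$, and the last $r$ rows contribute at most
\[
\big(\eta\norm{\xi'}+\sqrt{1-\delta}\,\norm{\xi''}\big)^2\le(1-\delta)\norm{\xi''}^2+2\eta .
\]
With Proposition \ref{prop:key} we conclude that
\[
1-\norm{F\xi}^2\ge\norm{U_Y\xi'}^2+\delta\norm{\xi''}^2-2\eta\ge\gamma\Big(1-\frac kw\Big)-10\eta\ge\delta\Big(1-\frac kw\Big)-13\eta .
\]
Since $\rho\delta=\rho-1$, the claim follows from \eqref{eq:Ak}.
\end{proof}

Note that one frame serves for all $k\le w$. It remains to choose $q$ and $b$.

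\begin{theorem}\label{theo:main}
For every $0<\varepsilon<1$ there is a constant $C$ with the following property. Let $n,N,k$ be positive integers and let $\beta$ be real, with
\[
N\ge(1+\varepsilon)n,\qquad0\le\beta\le1-\varepsilon,\qquad C\,\frac Nn\le k\le\frac{\sqrt N}{C}.
\]
Then $\cF(n,N,k,\beta)$ contains a tight frame $\Phi$ with
\[
\norm\Phi_0\le(1+\varepsilon)\,\frac{nk}{1-\beta},
\]
whereas every frame in this class has at least $n(k-\beta)/(1-\beta)$ non-zero entries.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{theo:lower}. Fix a power of two $q$ with $\sqrt q>156/\varepsilon^3$, and let $L=q^3$. Then $\delta=1-n/N\ge\varepsilon/2\ge2/q$. Put $w_0=k/(1-\beta)\ge C$. If $C$ is large enough, then by the last remark in Subsection \ref{subsec:bases} there is a Hadamard order $b$ such that $w=Lb$ satisfies
\[
(1+\varepsilon/5)\,w_0\le w\le(1+\varepsilon/2)\,w_0 .
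\]
We also require $C\ge2^{L+1}/\varepsilon$. Since $b\le2k/\varepsilon$, we have $2^Lb\le Ck\le\sqrt N$. Also $n=N/\rho\ge C^3k\ge2^Lb$. So HST applies, and by Proposition \ref{prop:HST} its output satisfies
\[
\norm\Phi_0\le nw+6\rho n\le(1+\varepsilon/2)\,nw_0+6nk/C\le(1+\varepsilon)\,nw_0 .
\]
Finally, $k/w\le(1-\beta)(1-\varepsilon/6)$, and therefore
\[
\frac{A_k(\Phi)}\rho\ge\delta\beta+\frac{\delta\varepsilon(1-\beta)}6-\frac{13}{\sqrt q}\ge\delta\beta+\frac{\varepsilon^3}{12}-\frac{13}{\sqrt q}>\delta\beta .
\]
This says that $A_k(\Phi)>\beta(\rho-1)$.
\end{proof}

\section{Special Case: Exact Sparsity for Perfect Reconstruction}\label{sec:exact}

We now ask only that the vectors which remain after $k$ erasures span $\RR^n$. For redundancy at least five, the optimal sparsity can then be determined exactly, for every $k$.

\begin{theorem}\label{theo:exact}
Let $N\ge5n$ and $0\le k\le N-n$. Among the unit norm tight frames of $N$ vectors in $\RR^n$ which are robust to $k$ erasures, the least number of non-zero entries is
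\[
\max\{\,n(k+1),\ N+2(n-\gcd(n,N))\,\},
\]
unless $k=N/n$ and $n$ is odd, in which case it is $n(k+1)+1$.
\end{theorem}

Our plan is to start from a frame made of singletons and blocks, and to insert further non-zero entries one at a time while keeping the frame unit norm and tight.

\subsection{Inserting an Entry}

Let $T_a$ be the support of row $a$. Two distinct rows are {\em linked} if their supports intersect. A {\em transversal} of a square matrix is a set of non-zero entries, one in each row and each column.

\begin{definition}
A matrix $\Phi$ is {\em nondegenerate} if each of its square submatrices which has a transversal is invertible. Let $\cS$ be the space of symmetric $n\times n$ matrices $X$ with $X_{aa'}=0$ whenever $a\ne a'$ are not linked. We call $\Phi$ {\em flexible} if the multiples of $I$ are the only $X\in\cS$ such that every column $\varphi_i$, restricted to its support, is an eigenvector of the principal submatrix of $X$ on $\supp\varphi_i$.
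\end{definition}

A nondegenerate frame is robust to $k$ erasures provided that
\begin{equation}\label{eq:hall}
\Big|\bigcup_{a\in J}T_a\Big|\ge k+|J|\qquad\text{for all non-empty }J\subseteq\{1,\dots,n\}.
\end{equation}
Indeed, after $k$ columns are deleted, Hall's theorem provides an $n\times n$ submatrix with a transversal. Condition \eqref{eq:hall} holds in particular if every row has a singleton and at least $k+1$ non-zero entries.

\begin{lemma}\label{lem:insert}
Let $\Phi$ be a nondegenerate and flexible unit norm tight frame. Suppose that $\Phi_{ai}=0$ and that row $a$ is linked to every row in $\supp\varphi_i$. Then there is a nondegenerate and flexible unit norm tight frame whose non-zero positions are exactly those of $\Phi$ together with $(a,i)$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the manifold of matrices with unit columns and the same non-zero positions as $\Phi$. For $\Psi\in\mathcal M$ and $|t|<1$, let $\Psi^t$ arise by replacing the column $\psi_i$ by $\sqrt{1-t^2}\,\psi_i+te_a$. This creates no new links. Hence $h_t(\Psi)=\Psi^t(\Psi^t)^T-\rho I$ lies in the space $\cS_0$ of traceless matrices in $\cS$.

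Suppose that $X\in\cS_0$ is orthogonal to the range of the derivative of $h_0$ at $\Phi$. Then $\ip{X\varphi_j}{v}=0$ for every $j$ and every $v\perp\varphi_j$ supported in $\supp\varphi_j$. This is the eigenvector condition in the definition of flexibility, so $X=0$. The derivative is thus surjective, and the implicit function theorem gives a continuous curve $\Psi(t)$ in $\mathcal M$ with $\Psi(0)=\Phi$ and $h_t(\Psi(t))=0$. For small $t\ne0$, the matrix $\Phi'=\Psi(t)^t$ is a unit norm tight frame with the required non-zero positions.

For small $t$, the derivative of $h_t$ at $\Psi(t)$ is still surjective. Its range comes from variations of $\Phi'$ which preserve supports and column norms. If $X\in\cS$ satisfies the eigenvector condition for $\Phi'$, it is orthogonal to this range, and so it is a multiple of $I$. Hence $\Phi'$ is flexible.

Finally, consider a square submatrix of $\Phi'$ with a transversal. If some transversal avoids $(a,i)$, the determinant is close to a non-zero minor of $\Phi$. Otherwise the determinant is $\pm t$ times the minor complementary to $(a,i)$, and that minor is close to a non-zero minor of $\Phi$. So $\Phi'$ is nondegenerate for small $t\ne0$.
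\end{proof}

\subsection{Initial Frames}

A {\em path frame} consists of singletons and of one block $B(x_a)$ on rows $a,a+1$ for each $1\le a<n$. A {\em cycle frame}, for $n\ge2$, has in addition a block $B(x_n)$ on rows $n,1$, and is required to have all $x_a<1$.

\begin{lemma}\label{lem:initial}
Path frames and cycle frames are nondegenerate. They are flexible if all $x_a\ne1$.
\end{lemma}

\begin{proof}
Take a square submatrix with a transversal, and repeatedly expand its determinant along rows or columns with a single non-zero entry. If anything remains, it has exactly two non-zero entries in every column, and hence in every row. Up to permutations, it is then a direct sum of matrices of two kinds. The first kind is a block $B(x_a)$, which is invertible. The second occurs only in a cycle frame and takes one column from every block. Its determinant is $\pm\prod_a\sqrt{x_a/2}\pm\prod_a\sqrt{1-x_a/2}$, which is non-zero because all $x_a<1$.

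A symmetric $2\times2$ matrix with two independent, non-orthogonal eigenvectors is a multiple of the identity. So a block with $x_a\ne1$ forces $X_{aa}=X_{a+1,a+1}$ and $X_{a,a+1}=0$. This gives flexibility.
\end{proof}

For large $k$ we need more links. To {\em mix} a set $R$ of rows means to replace one singleton of each row in $R$ by the columns of an orthogonal $R\times R$ matrix $O$ without zero entries. This preserves the frame operator and the column norms, links all rows in $R$, and adds $|R|-1$ non-zero entries to each of them.

\begin{lemma}\label{lem:mix}
In a cycle frame in which every row has a singleton, any disjoint sets of rows can be mixed so that the result is nondegenerate and flexible.
\end{lemma}

\begin{proof}
We treat one set $R$ at a time. Consider a square submatrix which has a transversal when all entries of $O$ are regarded as non-zero. Its determinant is an analytic function of $O$ on the connected group of rotations. Evaluate it at a signed permutation matrix of determinant one whose non-zero positions include those of the transversal inside $O$. The value is, up to sign, a minor of the other columns which has a transversal, so it is non-zero. The determinant of the entrywise square $O\circ O$ is also analytic, and it is non-zero at $O=I$. For almost every $O$, all these finitely many functions are non-zero. Then $O$ has no zero entries, the frame is nondegenerate, and $O\circ O$ is invertible.

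Let $X\in\cS$ satisfy the eigenvector condition for the final frame. The blocks force $X_{a,a+1}=0$ and a constant diagonal, which we may assume to be zero. On each mixed set, $X=ODO^T$ with $D$ diagonal. The diagonal of this matrix is $O\circ O$ applied to the diagonal of $D$. Hence $D=0$, and so $X=0$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:exact}}

{\em The lower bound.} Robustness requires $n(k+1)$ non-zero entries. The other bound is the count from \cite{CHKK11}, which we recall. Suppose the graph of links has $c$ connected components. Order the rows so that all but $c$ of them are linked to an earlier row. Linked rows are orthogonal, so they share at least two columns. Besides the first non-zero entry of each column, there are thus at least $2(n-c)$ others, and $\norm\Phi_0\ge N+2(n-c)$. A component with $n'$ rows meets exactly $\rho n'$ columns. So $\rho n'$ is an integer, and $c\le\gcd(n,N)$.

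If $k=\rho$, no component is a single row, as that row would have only $k$ non-zero entries. For odd $n$ this gives $c\le(n-1)/2$, and hence $\norm\Phi_0\ge N+n+1=n(k+1)+1$.

\medskip
{\em The construction.} Write $\rho=m+\theta$ with an integer $m\ge5$ and $0\le\theta<1$, and let $\{t\}$ denote the fractional part of $t$. Once the blocks of a path or cycle frame are specified, we give each row as many singletons as are needed for squared norm $\rho$. The result is then a unit norm tight frame of $N$ vectors.

\smallskip
{\em Case 1: $\theta=0$ and $k\le m$.} If $k<m$, take $m$ copies of the standard basis. If $k=m$, then $n\ge2$. Split the rows into pairs, together with one triple if $n$ is odd, and on each part take the path frame with all $x_a=1$. Every row has a singleton and $m+1$ non-zero entries, except that the middle row of the triple has $m+2$. By Lemma \ref{lem:initial} and \eqref{eq:hall}, the frame is robust to $k$ erasures, and it attains the lower bound.

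\smallskip
{\em Case 2: $\theta>0$ and $k\le m+1$.} By taking direct sums we may assume $\gcd(n,N)=1$. Then $n\theta$ is a positive integer, and $a\theta$ is not an integer for $1\le a<n$. Take the path frame with $x_a=a\theta$ if $a\theta<1$, and $x_a=1+\{a\theta\}$ otherwise. Its first row has $m$ singletons. Since $x_a-x_{a-1}$ equals $\theta$ or $\theta-1$, each interior row has $m-2$ or $m-1$ singletons. The last row has $m$ singletons if $n\theta\ge2$, and $m-1$ if $n\theta=1$.

This frame has $N+2(n-1)$ non-zero entries. Every row has at least $m+2$ of them, except that the last row has $m+1$ if $n\theta=1$. By Lemma \ref{lem:initial} and \eqref{eq:hall} we are done, unless $n\theta=1$ and $k=m+1$. In that case we use Lemma \ref{lem:insert} to insert an entry of row $n$ into a singleton of row $n-1$. Every row still has a singleton, so \eqref{eq:hall} holds, and the number of non-zero entries is $N+2n-1=n(k+1)$.

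\smallskip
{\em Case 3: $d:=k+1\ge\lceil\rho\rceil+2$.} Here $n\ge2$. Fix an irrational $x_0$ and take the cycle frame with $x_a=\{x_0+a\theta\}$. Each row has $m-2$ or $m-1$ singletons, and always $m-2$ if $\theta=0$. So each row has at least $m+2$ and at most $\lceil\rho\rceil+2\le d$ non-zero entries.

Mark one column in each block. Using Lemmas \ref{lem:insert} and \ref{lem:mix} on unmarked columns only, we will bring every row to exactly $d$ non-zero entries. This suffices. Indeed, a non-empty proper subset $J$ of the rows meets at least $|J|+1$ marked columns, and any one of its rows meets $d-2$ unmarked columns. This gives \eqref{eq:hall} for $J$. For the set of all rows, \eqref{eq:hall} is the assumption $k\le N-n$.

If $d\le2m$, each row $a$ needs at most $m-2$ further entries. We insert them into singletons of row $a+1$, with indices taken modulo $n$.

Now let $d>2m$, and put $\sigma=d-m-2\ge m-1\ge4$. Mixing a set of at most $\sigma$ rows leaves each of them with at most $m+3+(\sigma-1)=d$ non-zero entries. Afterwards, Lemma \ref{lem:insert} lets us insert an entry of any row of the set into any unmarked column supported in the set. It remains to check that there are enough such columns.

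If $n\le\sigma$, mix all rows. Each row can then reach $N-n+2\ge d$ non-zero entries.

If $n>\sigma$, divide the rows into $\lceil n/\sigma\rceil$ intervals whose sizes differ by at most one. Each size $s$ satisfies $\lfloor(\sigma+1)/2\rfloor\le s\le\sigma$, and $s\ge3$ unless $\sigma=4$ and $n=5$. Apart from this exception, mix every interval. An interval of size $s$ supports at least $s(m-2)+(s-1)$ unmarked columns, and each row meets two marked columns. So each of its rows can reach
\[
s(m-1)+1=2s+s(m-3)+1\ge\sigma+3(m-3)+1\ge\sigma+m+2=d
\]
non-zero entries, where we used $m\ge5$.

In the exceptional case $\sigma=4$ and $n=5$, we have $m=5$ and $d=11$. Mix only the rows $1,2,3$. Row $4$ has at least seven non-zero entries, and it can reach eleven by using three singletons of row $5$ and one of row $3$. Likewise, row $5$ can use three singletons of row $4$ and one of row $1$. Without the two columns given away, each of the rows $1,2,3$ can still reach $3(m-1)+1-2=11$ non-zero entries. This completes the proof. \qed

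\section{Conclusions and Discussion}\label{sec:conclusions}

We have bounded the stability of a unit norm frame under erasures in terms of its sparsity. Under the hypotheses of Theorem \ref{theo:main} this bound is asymptotically sharp, and it is approached by tight frames. In that range, keeping the fraction $\beta$ of the limit $\rho-1$ on the lower frame bound multiplies the optimal number of non-zero entries by $1/(1-\beta)$, while tightness is free to first order. For $N\ge5n$ and $\lceil N/n\rceil<k\le N-n$, Theorem \ref{theo:exact} shows that unit norm tight frames which are robust to $k$ erasures can be exactly as sparse as arbitrary matrices with this property. The following questions remain open.

\begin{itemize}
\item {\em More erasures.} The condition $k\le\sqrt N/C$ in Theorem \ref{theo:main} comes from the bases in Subsection \ref{subsec:bases}. We do not know whether \eqref{eq:law} extends to all $k=o(N)$.

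\item {\em Moderate dimensions.} Our constant $C$ is exponential in a power of $1/\varepsilon$, because the hypercube has $2^L$ vertices. A smaller substitute for $W$ would make the construction practical.

\item {\em Exact values at low redundancy.} We have not determined the smallest constant which can replace $5$ in Theorem \ref{theo:exact}. Moreover, the frames in that theorem are obtained by perturbation, and we give no quantitative lower bound on their stability. It would be interesting to find the largest value of $A_k$ among frames with exactly $n(k+1)$ non-zero entries. By Theorem \ref{theo:lower}, it is at most $(\rho-1)/k$.
\end{itemize}

\end{document}
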